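# A Natural Law of Succession Against Informed Rivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

You must predict a string over $k$ symbols, one symbol at a time. Your rival is told the length of the string and which $q$ symbols occur in it. The rival also chooses, with hindsight and within fixed positive limits, how much to flatten each frequency. How far behind must you finish? We give one parameter-free law that is within a factor $\binom kq\exp(O(q^{1/3}))$ of every such rival on every string, however long, and we prove that the exponent $1/3$ is optimal. We also determine the best factor against individual rivals. It is exactly $(2k-1)\binom kq$ against the rival underlying Ristad's natural law, and $(\kappa+o(1))k^{3/2}\binom kq$ against the minimax code, for an explicit $\kappa$.

# 1 Introduction

Suppose that you must predict a string over an alphabet $A$ of $k$ symbols from the frequencies seen so far. A rival has been told the length $n$ of the string and the set $B$ of $q$ symbols that occur in it. How much less probability than the rival must you give to the string?

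The question arises whenever a small part of a large alphabet is in use. In a language model, for example, we know neither which words will follow a context nor how often that context will occur.

Ristad [11] proved two results about his uniform cardinality assignment. It gives $B^n$ a total probability bounded below independently of $n$, so in total it is within a constant factor of any rival. It also beats Laplace's law on every string by a factor $\Theta(n^{k-q})$. The first result says nothing about any particular string, and the second concerns one rival. Both apply to an assignment that depends on $n$, rather than to the sequential law derived from it.

We remove these three restrictions. No law can match every rival string by string, since a rival may stake everything on one string. We show, however, that a single sequential law stays within a factor independent of $n$ of an infinite-dimensional class of rivals. The class covers Laplace's law, every Lidstone law, Ristad's assignments and Shtarkov's minimax code, all with prior knowledge of $B$ and $n$.

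We first review earlier laws and define the rivals. We then construct our law and answer two questions: what it costs to match all rivals at once, and what it costs to match one. Finally we apply the answers to data compression. An appendix supplies the probability estimates.

# 2 Flattening

For a string $x$, let $n$ be its length, $n_i$ the frequency of symbol $i$, and $q$ the number of attested symbols. Let $\varphi_j$ be the number of symbols of frequency $j$, and let $x^m$ be the prefix of length $m$. A *law* specifies conditional probabilities $p(i|x)$, and $p(x)$ is their product along $x$.

## 2.1 Linear Laws

Lidstone's law adds a flattening constant $\lambda$ to every frequency. Laplace's law has $\lambda=1$ and the Jeffreys–Perks law has $\lambda=1/2$. Ristad's natural law is given by the relative odds of the assignment

$$p_C(x|n)=\left(\min(k,n)\binom kq\binom{n-1}{q-1}\binom n{\{n_i\}}\right)^{-1}.\tag1$$

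The closest work to ours is that of Tjalkens, Shtarkov and Willems [13, 14]. They average the Jeffreys–Perks law over subalphabets, and so come within a factor $k\binom kq$ of that law on $B$. Friedman and Singer [5] treat other constants, and Gnedin [6] gives an exchangeable law much like the natural law. Veness and Hutter [15] and Hutter [8] give constant-time alternatives.

All these laws are *linear*: after any string, the probabilities of the attested symbols are an affine function of their frequencies. Mixtures of linear laws are again linear. Section 5 shows that every linear law loses a factor $e^{\Omega(q)}$ where ours loses $e^{O(q^{1/3})}$.

Among nonlinear methods, pattern codes [1, 10] compete with all memoryless sources up to renaming, but their factor grows with $n$. Feder et al. [4] obtain first-order optimal expected regret for Zipf sources. For a known alphabet, Watanabe and Roos [16] show that no law ignorant of $n$ is asymptotically minimax.

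## 2.2 Informed Rivals

We let the flattening depend on the frequency, as Braess and Sauer [2] do for a different purpose. For an integer $M\ge1$, let $\Lambda_M$ be the set of sequences $\lambda=(\lambda_1,\lambda_2,\dots)$ with values in $[1/M,M]$. Put

$$\omega(1)=1,\qquad \omega(j+1)=(j+\lambda_j)\,\omega(j),\qquad P^\lambda(x)=\frac{\prod_{i:n_i>0}\omega(n_i)}{Z(n,q)}.\tag2$$

Here $Z(n,q)$ makes $P^\lambda$ sum to one over the strings of length $n$ whose attested set is a given $B$ of size $q$. Any probability function proportional to $\prod\omega(n_i)$ on those strings is at most $P^\lambda$ there.

Constant sequences give Lidstone's law conditioned on $B$. Shtarkov's minimax code [12] is proportional to $\prod n_i^{n_i}$ and corresponds to

$$\lambda_j=\frac{(j+1)^{j+1}}{e\,j^j}-j=\frac12+O(1/j).\tag3$$

These numbers are positive, so this sequence lies in some $\Lambda_M$.

Naming $B$ unavoidably costs a factor $\binom kq$. Our target is therefore

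$$f^\lambda(x)=P^\lambda(x)\Big/\binom kq .$$

It sums to one over the strings of length $n$ with $q$ symbols. We write $E_{n,q}$ for the corresponding expectation. For statistics that ignore the names of symbols, this expectation does not depend on $k$. When $\lambda\equiv1$ we have $f^\lambda(x)=\min(k,n)\,p_C(x|n)$.

# 3 Natural Frequencies

Assignment (1) makes all frequency vectors with given $n$ and $B$ equally likely. We instead favor vectors whose logarithms look like a sample from some Lipschitz density.

Call a finite function $U\ge0$ on strings a *semimeasure* if $U(x)\ge\sum_iU(xi)$. Its relative odds define a law, with an arbitrary choice if the denominator vanishes. Multiplying along $x$ gives

$$p(i|x)=\frac{U(xi)}{\sum_jU(xj)}\quad\Longrightarrow\quad p(x)\ge\frac{U(x)}{U(\emptyset)}.\tag4$$

Let $h$ range over the Lipschitz functions on $\mathbb R$ with slopes in $[1/(2M),M]$. Define

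$$I_h=\int e^{h(y)-e^y}dy,\qquad\psi_h(y)=\frac{e^{h(y)-e^y}}{I_h},\qquad F_M(y_1,\dots,y_q)=\sup_h\prod_{i=1}^q\psi_h(y_i).$$

For a set $B$ of size $q$ and a string $x$ over $B$, let

$$U_{M,B}(x)=\int_{\mathbb R^B}F_M(y)\prod_{i\in B}\Big(\frac{e^{y_i}}{\sum_{j\in B}e^{y_j}}\Big)^{n_i}dy+\sum_v\ \sup_{\lambda\in\Lambda_M}P^\lambda(v).\tag5$$

The sum is over strings $v$ that begin with $x$, have attested set $B$, and have length at most $q^{10M}$. Put $U_{M,B}(x)=0$ if $x$ is not a string over $B$.

Both terms of (5) are semimeasures. The sum provides for short strings, and the integral provides for all longer lengths at once. Our law $p^*$ is given by the relative odds of

$$U=\sum_{M\ge1}\sum_{q=1}^k\sum_{|B|=q}\frac1{M(M+1)\,q(q+1)\binom kq}\cdot\frac{U_{M,B}}{U_{M,B}(\emptyset)}.\tag6$$

It has no parameters, and its predictions depend only on the observed frequencies.

# 4 Analysis

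Our first question is how closely one law can follow all the rivals.

**Theorem 1.** *(a) For every $M$ there is a constant $C_M$ such that, for every $k$, every nonempty string $x$ and every $\lambda\in\Lambda_M$,*

$$p^*(x)\ \ge\ \frac{P^\lambda(x)}{\binom kq\exp(C_Mq^{1/3})}.$$

*(b) There is $c>0$ with the following property. For all sufficiently large $q$ and all $k\ge q$, there is a length $n$ such that every probability function $p$ on $A^n$ satisfies*

$$p(x)\ \le\ \frac{P^\lambda(x)}{\binom kq\exp(cq^{1/3})}$$

*for some $\lambda\in\Lambda_2$ and some $x$ with $q$ symbols.*

We begin with some facts about a rival $\lambda\in\Lambda_M$. Unless stated otherwise, the constants $c,C$ and those implied by $\asymp$ depend only on $M$.

The probability that the last symbol of the string is novel is

$$\pi(n,q)=\frac{qZ(n-1,q-1)}{Z(n,q)}=\frac{E_{n,q}\varphi_1}n.$$

Summing over strings whose last symbol is not novel gives

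$$Z(n,q)\,E_{n,q}\Big[n+\sum_i\lambda_{n_i}\Big]=Z(n+1,q)\big(1-\pi(n+1,q)\big).\tag7$$

Here and below, sums over $i$ run over attested symbols.

Let $a_j=\omega(j)/j!$ and $G(z)=\sum_{j\ge1}a_jz^j$. Let $H$ be the piecewise linear function with $H(\ln j)=\ln(ja_j)$ and with slope one on the negative axis. Since $(j+1)a_{j+1}/(ja_j)=1+\lambda_j/j$, Bernoulli's inequality shows that all slopes of $H$ lie in $[1/M,M]$. In particular $G$ has radius of convergence one.

We make the frequencies independent by the standard device of tilting (compare [17]). For $t>0$ put

$$z=e^{-1/t},\qquad\tau=1+t,\qquad\nu(j)=a_jz^j/G(z).$$

Let $N$ have distribution $\nu$ and mean $s$, and let $S_r$ be a sum of $r$ independent copies of $N$. Under $P^\lambda$ the frequency vector has probability

$$\prod_i\nu(n_i)\Big/\Pr(S_q=n).\tag8$$

The mean $s$ increases from $1$ to $\infty$ with $t$, so we may index $\nu$ and $z$ by $s$. When $n>q$ we take $s=n/q$. The next two lemmas are proved in the appendix.

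**Lemma 1.** *(i) For every $t$ we have $G(z)/z\asymp e^{H(\ln\tau)}$, $s\asymp\tau$, $s-1\asymp z\tau$, $\operatorname{Var}N\asymp z\tau^2$, and*

$$\nu(j)\le\frac Cj\max\{(j/\tau)^{1/M},(j/\tau)^M\}\,e^{-j/\tau}.$$

*(ii) If $n>q$, then $qz\ge c$ and $\Pr(S_q=n)\ge c/(\tau\sqrt{qz})$. In particular $\Pr(S_q=n)\ge c/n$.*

*(iii) If also $q\ge2M$, then any $\lceil q/2\rceil$ of the frequencies have joint density at most $C$ with respect to independent copies of $N$.*

For a bounded function $u$, let $\hat u(N)$ be the residual of $u(N)$ after least-squares regression on $1$ and $N$.

**Lemma 2.** *Let $n>q\ge2M$ and $X_u=\sum_iu(n_i)-qEu(N)$. Then $E_{n,q}X_u^2\le Cq\,E\hat u(N)^2$. If $q\to\infty$ and $n/q\to s\in(1,\infty)$ with $\lambda$ fixed, then $X_u/\sqrt q$ converges in distribution to a centered normal variable of variance $E\hat u(N)^2$.*

The next lemma bounds the mass of $F_M$. On a bounded interval, a cube-root rate is familiar from entropy bounds for regret [3, 9]. We give a direct proof for the whole line.

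**Lemma 3.** *Let $\varrho$ be a locally finite measure on $\mathbb R$. Let $\Psi$ be a family of probability densities with respect to $\varrho$. Suppose that each $\ln\psi$ is $L$-Lipschitz and that $\int_{[m,m+1)}\psi\,d\varrho\le Le^{-|m|/L}$ for all integers $m$. Then*

$$\int\sup_{\psi\in\Psi}\prod_{i=1}^q\psi(y_i)\,d\varrho^q\le\exp(C_Lq^{1/3}).$$

*Proof.* Constants in this proof depend on $L$. First consider $r$ Bernoulli trials whose log-odds $\eta$ range over an interval of length $\delta$. For each outcome $b\in\{0,1\}^r$ and any fixed $\eta_0$ in the interval,

$$\sup_\eta P_\eta(b)\le P_{\eta_0}(b)+\int|\partial_\eta P_\eta(b)|\,d\eta.$$

The sum $\sum_b|\partial_\eta P_\eta(b)|$ is the mean absolute deviation of a binomial variable. Hence $\sum_b\sup_\eta P_\eta(b)\le1+\delta\sqrt r/2$.

Next condition $r$ points to lie in a unit interval, and locate them by repeated bisection. In a cell of length $2^{-l}$, the log-odds of the two halves vary over $\Psi$ by at most $2L2^{-l}$. (If one half is null, the split is deterministic.) Take the supremum separately in each cell. If the cells at level $l$ hold $r_J$ points, then summing over the next split costs a factor of at most

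$$\prod_J\big(1+L2^{-l}\sqrt{r_J}\big)\le\exp\Big(2^l\ln\big(1+L2^{-3l/2}\sqrt r\big)\Big),$$

by concavity. The exponents sum to $O(r^{1/3})$, as one sees by dividing the sum at $2^l\approx r^{1/3}$. In a cell $J$ at depth $d$, the remaining conditional density is at most $e^{L2^{-d}}/\varrho(J)$. Letting $d\to\infty$, the integral of the supremum of the conditional densities is at most $e^{Cr^{1/3}}$.

Finally, suppose that the unit intervals have probabilities $p_m$ and hold $r_m$ points. This allocation has probability

$$\frac{q!\,e^q}{q^q}\prod_me^{-qp_m}\frac{(qp_m)^{r_m}}{r_m!}\le e\sqrt q\prod_m\min\Big(1,\frac{u_m^{r_m}}{r_m!}\Big),\qquad u_m=qLe^{-|m|/L}.$$

The integral is therefore at most $e\sqrt q\prod_m\sum_{r\ge0}\min(1,u_m^r/r!)\,e^{Cr^{1/3}}$. If $u_m\le1$, the inner sum is at most $\exp(e^Cu_m)$. If $u_m>1$, its terms with $r>2e^{C+1}u_m$ are at most $2^{-r}$. In both cases the sum is at most $\exp(C'u_m^{1/3})$, and $\sum_mu_m^{1/3}=O(q^{1/3})$. ∎

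*Proof of Theorem 1(a).* Let $B$ be the attested set of $x$. By (4) and (6), it suffices to prove

$$U_{M,B}(\emptyset)\le e^{Cq^{1/3}}\qquad\text{and}\qquad U_{M,B}(x)\ge\frac cq\,P^\lambda(x).\tag9$$

*The mass.* We have $I_h\asymp e^{h(0)}$. Lemma 3 with $d\varrho=e^{-e^y}dy$ therefore bounds $\int F_M$.

In the sum in (5), the length $n=q$ contributes one. For $n>q$, Lemma 1(ii) bounds (8) by $Cn\prod\nu(n_i)$. Round $1/t$ up to a multiple of $1/n$. This lowers $\prod\nu(n_i)$ by a factor of at most $e$. Since $z\ge c/q$, at most $Cnq$ rounded values occur as $\lambda$ varies.

Fix one rounded value, and let $\varrho$ put mass $z^j/j$ at $\ln(j/\tau)$. Then $\ln(N/\tau)$ has density proportional to $e^{H(y+\ln\tau)}$ with respect to $\varrho$. Lemma 1(i) supplies the tail condition of Lemma 3. So length $n$ contributes at most $Cn^2q\,e^{Cq^{1/3}}$. Summing over $n\le q^{10M}$ proves the first part of (9).

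*The lower bound on $U_{M,B}(x)$.* This is immediate for $n\le q^{10M}$. For larger $n$ we have $\tau\asymp n/q\ge\max(n^{9/10},q^{9M})$. If $t\le e^{16M^2}$, then $n$ is bounded, and the integral in (5) is at least a positive constant. So assume $t>e^{16M^2}$, and take

$$h(y)=H(y+\ln t)+\frac1{2M}\Big(-y-\frac12\ln t\Big)_+.$$

Its slopes lie in $[1/(2M),M]$. Substitute $w=te^y$ in $I_h$. The range $w\le\lceil\sqrt t\rceil$ contributes at most

$$2Me^{H(\ln\lceil\sqrt t\rceil)}\le Ct^{-1/(2M)}G(z).$$

Each later interval $[j,j+1]$ contributes at most $(1+1/j)^Ma_jz^j$. Hence $I_h\le(1+C/q)\,G(z)$.

Let $Y$ have density $\psi_h$, and let $\nu'_T$ be the distribution of a Poisson variable with random mean $Te^Y$. If $\Gamma_j$ is a standard gamma variable of shape $j\ge1$, then

$$\nu'_T(j)=j^{-1}E\,\psi_h\big(\ln(\Gamma_j/T)\big).$$

The variable $\ln(\Gamma_j/j)$ has mean in $(-1/j,0)$ and variance at most $2/j$. Its mean absolute value is thus at most $2/\sqrt j$. For $t\le T\le te^{1/q}$, Jensen's inequality gives

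$$\nu'_T(j)\ge\frac{a_jz^j}{I_h}\exp\Big(\frac1{2M}\Big(\ln\frac{\sqrt t}j\Big)_+-\frac{2M}{\sqrt j}-\frac Mq\Big)\ge e^{-C/q}\,\nu(j).$$

For the last step, if $j\le t^{1/4}$ then the first term in the exponent is at least $2M$. Otherwise $j^{-1/2}\le t^{-1/8}\le C/q$.

Now use the gamma integral for normalized weights, as in [4]. The multinomial probability of $\{n_i\}$, with weights $e^{y_i}$, equals

$$n\int_0^\infty\prod_i\Pr\big(\mathrm{Poisson}(Te^{y_i})=n_i\big)\,\frac{dT}T.$$

Since $F_M\ge\prod\psi_h$, we obtain

$$\binom n{\{n_i\}}U_{M,B}(x)\ge n\int_t^{te^{1/q}}\prod_i\nu'_T(n_i)\frac{dT}T\ge e^{-C}\,\frac nq\prod_i\nu(n_i).$$

Together with (8) and Lemma 1(ii), this proves the second part of (9). ∎

*Proof of Theorem 1(b).* Let $d=\lfloor\varepsilon q^{1/3}\rfloor$, $s=3d$ and $n=sq$. For $\lambda\equiv1$, the distribution $\nu$ is geometric, and $1/(es)\le\nu(j)\le1/s$ for $j\le s$.

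Put $\eta=1/(400d^2)$. For $\xi\in\{0,1\}^d$, obtain $\nu_\xi$ from $\nu$ by adding $\xi_l\,\eta\,(1,-2,1)$ at the points $(3l-2,3l-1,3l)$, for each $l\le d$. This preserves the mass and the mean. The ratios $r_j=\nu_\xi(j)/\nu(j)$ are within $6e\eta d$ of one. So $\nu_\xi$ is the tilted distribution of the flattening

$$\lambda_j=(j+1)r_{j+1}/r_j-j\in[1/2,2].$$

Write $f_\xi$ for its target.

By the Gilbert–Varshamov bound, there are $K=\lceil e^{d/8}\rceil$ vectors $\xi$ at mutual Hamming distance at least $d/4$. For any two of them,

$$\sum_j\Big(\sqrt{\nu_\xi(j)}-\sqrt{\nu_{\xi'}(j)}\Big)^2\ge\frac c{d^2}.$$

The $q$-fold products therefore have Hellinger affinity at most $e^{-cq/(2d^2)}$. This is at most $e^{-d}$ if $\varepsilon$ is a small enough constant. By (8) and Lemma 1(ii),

$$\sum_x\min(f_\xi,f_{\xi'})\le Cne^{-d},$$

where $x$ runs over strings of length $n$ with $q$ symbols. A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Thus, for large $q$,

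$$\sum_x\max_\xi f_\xi(x)\ge K-K^2Cne^{-d}\ge K/2.$$

Since $p$ sums to at most one, some $x$ has $p(x)\le(2/K)\max_\xi f_\xi(x)$. ∎

Positivity of the flattening is essential. For $\lambda\equiv0$ and $k=2$, one computes $\pi(n,2)^{-1}=(n-1)\sum_{j<n}1/j$, so $\sum_n\pi(n,2)=\infty$. The strings that end at the first appearance of a second symbol are prefix-free. No law can then be within a constant factor of this rival.

Our second question is how closely a law can follow a single rival. Define

$$V_k(\lambda)=\inf_p\sup_{x\ne\emptyset}\frac{f^\lambda(x)}{p(x)},\qquad\sigma(s)^2=E\hat\lambda(N)^2,\qquad\kappa(\lambda)=\frac2{3\sqrt{2\pi}}\int_1^\infty z(s)\,\sigma(s)\,\frac{ds}s,$$

where $\hat\lambda$ is the residual of $j\mapsto\lambda_j$ under $\nu_s$.

**Theorem 2.** *Let $\lambda\in\Lambda_M$.*

*(a) If $\lambda$ is constant, then $V_k(\lambda)=k-1+\sum_{n\ge k}\pi(n,k)=\Theta(k)$. For $\lambda\equiv1$ this equals $2k-1$.*

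*(b) If $\lambda$ converges but is not constant, then $V_k(\lambda)/k^{3/2}\to\kappa(\lambda)\in(0,\infty]$. The limit is finite if $\lambda_j=\lambda_\infty+O(j^{-\delta})$ for some $\delta>0$.*

Thus, among convergent flattenings, only Lidstone's can be matched at a cost below order $k^{3/2}$. The proof uses a form of Doob's decomposition and optional stopping.

**Lemma 4.** *Let $f\ge0$ with $f(\emptyset)=0$. Put $\Delta(x)=\sum_{a\in A}f(xa)-f(x)$ and $V(f)=\inf_p\sup_xf(x)/p(x)$. For every finite prefix-closed set $\mathcal C$,*

$$\sum_{x\in\mathcal C}\Delta(x)\le V(f)\le\sum_x\Delta(x)_+.$$

*Proof.* The left side telescopes to the sum of $f$ over the minimal strings outside $\mathcal C$. Their probabilities sum to one under any law. For the right side, let $U(x)=f(x)+\sum_v\Delta(v)_+$, where $v$ runs over $x$ and its extensions. If finite, this is a semimeasure, and (4) applies. ∎

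*Proof of Theorem 2.* Put $\mu(s)=E\lambda_N$ and $D(x)=\sum_i\lambda_{n_i}-q\mu(n/q)$, with $\mu(1)=\lambda_1$. Also put

$$\alpha=\frac{Z(n,q)}{Z(n+1,q)},\qquad\beta=\pi(n+1,q+1)-\pi(n+1,q).$$

For $f=f^\lambda$, equations (2) and (7) give

$$\frac{\Delta(x)}{f(x)}=g(x)-\mathbf 1_{q=k}\,\pi(n+1,k+1),\qquad g=\alpha\,(D-E_{n,q}D)+\beta.\tag{10}$$

Lemma 1(i) and (iii) give $\pi(n,q)\le C(q/n)^{1+1/M}$ for $q\ge2M$. Hence

$$\sum_n\pi(n,q)\le Cq\qquad(q\ge2M).\tag{11}$$

*(a)* Here $g=\beta$. We show that $\beta\ge0$ by the classical method of real zeros.

The polynomials $Q_n(y)=\sum_qZ(n,q)y^q/q!$ satisfy $Q_1=y$ and $Q_{n+1}=(n+y)Q_n+\lambda yQ_n'$. Apply Rolle's theorem to $|y|^{n/\lambda}e^{y/\lambda}Q_n(y)$ on $(-\infty,0]$. By induction, $Q_n$ has a zero at the origin and $n-1$ distinct negative zeros.

By Newton's inequalities, the coefficients $e_q$ of $Q_n$ satisfy $e_q^2\ge(1+1/q)e_{q-1}e_{q+1}$. It follows that the odds

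$$\frac{\pi(n+1,q)}{1-\pi(n+1,q)}=\frac{e_{q-1}}{(n+q\lambda)\,e_q}$$

are nondecreasing in $q$, as required.

So $\Delta\ge0$ when $q<k$, and $\Delta\le0$ when $q=k$. Apply Lemma 4 to the strings with $q<k$ and bounded length, and let the bound grow. The two sides of the lemma meet. Telescoping in $q$ evaluates them as $\sum_{n\ge1}\pi(n,\min(n,k))$, which is the stated value. By (11) it is $\Theta(k)$. For $\lambda\equiv1$ and $k\ge2$, the terms $\pi(n,k)=k(k-1)/(n(n-1))$ sum to $k$.

*(b)* A bounded nonconstant sequence is not affine, so $\sigma>0$. If $\lambda_j=\lambda_\infty+O(j^{-\delta})$, then $\sigma^2=O(EN^{-2\delta})$. By Lemma 1(i) this decays like a power of $s$, so $\kappa<\infty$.

By Theorem 1, the part of $f^\lambda$ with $q<2M$ has $V\le C$. Mixing laws shows that $V$ is subadditive. We may therefore set $f=0$ for $q<2M$. Those strings then have $\Delta\ge0$, with total at most $C$ by (11).

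*Estimates for $g$.* The length $n=q$ contributes at most one to $\sum_nE_{n,q}|g|$, so let $n>q\ge2M$. We have

$$(n+1)\beta=E_{n+1,q+1}\varphi_1-E_{n+1,q}\varphi_1.$$

By Lemma 2, $E_{n+1,q}\varphi_1$ differs from $q\,\nu_{(n+1)/q}(1)$ by at most $C\sqrt q\,s^{-1/(2M)}$. The difference is $o(\sqrt q)$ when $n/q$ converges in $(1,\infty)$. The same holds with $q+1$ in place of $q$. The derivative of $q\,\nu_{(n+1)/q}(1)$ in $q$ has the form

$$\nu(1)\Big(1+\frac{s(s-1)}{\operatorname{Var}N}\Big)\le Cs^{-1/M}.$$

Also $\alpha\le1/n$, by (7). Applying Lemma 2 to $D$ now gives

$$\sqrt q\,E_{n,q}|g|\le C\,\frac{\sigma(s)+s^{-1/(2M)}}s.\tag{12}$$

Let $q\to\infty$ and $n/q\to s\in(1,\infty)$. Summing the identity

$$(j+1)\,\nu(j+1)=z\,(j+\lambda_j)\,\nu(j)\tag{13}$$

gives $s-\nu(1)=z(s+\mu)$. So (7) yields $q\alpha\to z/s$. Since $\sqrt q\,\beta$ and $E_{n,q}D/\sqrt q$ tend to zero,

$$\sqrt q\,g-\frac zs\frac D{\sqrt q}\to0\ \text{ in }L^2,\qquad\sqrt q\,E_{n,q}\,g_+\to\frac{z\sigma}{s\sqrt{2\pi}}.\tag{14}$$

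*Upper bound.* Assume $\kappa<\infty$. If $s'>1$ and $s-1\le s'\le s$, Lemma 1(i) gives $\nu_{s'}\le C\nu_s$, and so $\sigma(s')\le C\sigma(s)$. Thus (12) permits dominated convergence with $n=\lfloor sq\rfloor$, and

$$\sum_nE_{n,q}\,g_+=\big(\tfrac32\kappa+o(1)\big)\sqrt q.$$

Sum over $q\le k$ and apply Lemma 4.

*Lower bound.* Fix $\varepsilon\in(0,1/2)$. Call a string *typical* if $\sum_j|\varphi_j-q\nu_{n/q}(j)|\le q^{3/4}$. When $n/q\to s\in(1,\infty)$, Lemma 2 bounds the mean of this sum by $C\sqrt q\sum_j\sqrt{\nu(j)}$. So $x$ is typical with probability tending to one.

Call a nonempty string *terminal* if either

- $n/q>1/\varepsilon$, or
- $n/q\ge1+\varepsilon$, the string is typical, and $D\le0$.

Let $\mathcal C$ be the finite set of strings with no terminal prefix, counting each string as a prefix of itself. We claim that if $q\to\infty$, $n/q\to s\in(1+\varepsilon,1/\varepsilon)$ and $\eta>0$, then

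$$\Pr{}_{n,q}\big(D>\eta\sqrt q\ \text{ and }\ x\notin\mathcal C\big)\to0.\tag{15}$$

In proving (15), constants may depend on $\lambda$, $s$ and $\varepsilon$. Given its frequencies, $x$ is a uniformly random arrangement. We treat its prefixes $x^m$ in three ranges.

First let $m\ge(1-\gamma)n$, and read $x$ backward. The symbol deleted from $x^m$ has frequency $j$ with probability $j\varphi_j(x^m)/m$. Since $\mu'=\operatorname{Cov}(\lambda_N,N)/\operatorname{Var}N$, we have $\hat\lambda(j)=\lambda_j-\mu-\mu'\cdot(j-s)$ for $j\ge1$. Set $\hat\lambda(0)=0$. By Taylor's formula, the deletion changes $D$ by

$$\hat\lambda(j-1)-\hat\lambda(j)+O(1/q),$$

with $\hat\lambda$ taken at the current ratio of length to symbols. These increments are bounded. When the proportions $\varphi_j/q$ equal $\nu(j)$, identity (13) shows that the mean increment tends to

$$\frac1s\Big(zE\big[(N+\lambda_N)\hat\lambda(N)\big]-E\big[N\hat\lambda(N)\big]\Big)=\frac{z\sigma^2}s>0.$$

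Deleting at most $\gamma n$ symbols from a typical string changes its ratio, and its proportions in $\ell^1$, by $O(\gamma)$. By continuity and Scheffé's lemma, for a small fixed $\gamma$ the conditional mean increment stays above a positive constant. The ratio also stays below $1/\varepsilon$.

By Azuma's inequality, the event $D(x^{n-l})<D(x)-\eta\sqrt q$ then has probability at most $e^{-cl}$. It is impossible for $l<c\eta\sqrt q$. Summing over $l$ disposes of this range.

Next let $\delta n\le m\le(1-\gamma)n$, for a fixed small $\delta>0$. Put $\rho=m/n$, and let $N'$ be binomial with parameters $N$ and $\rho$. The prefix is a random $m$-subset of the $n$ occurrences, and exchanging one occurrence changes each $\varphi_j$ by at most two. Apply Azuma's inequality and a union bound. With probability tending to one, uniformly in $m$, we have $\varphi_j(x^m)/q=\Pr(N'=j)+o(1)$ for each fixed $j\ge1$, and the prefix has $q(\Pr(N'\ge1)+o(1))$ symbols. Since $\Pr(N'\ge1)\ge\rho$, its ratio is at most $s+o(1)<1/\varepsilon$.

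Suppose that terminal prefixes occurred in this range with nonvanishing probability. By compactness there would be $\rho,z'\in(0,1)$ such that $N'$, conditioned to be positive, has the tilted distribution with parameter $z'$. In terms of generating functions,

$$G\big(z(1-\rho)+z\rho w\big)=K_1G(z'w)+K_2$$

for constants $K_1>0$ and $K_2$. Comparing radii of convergence gives $z\rho=\theta z'$, where $\theta=1-z(1-\rho)\in(0,1)$. Hence $G(1-\theta(1-v))=K_1G(v)+K_2$ on $[0,1)$. Consequently

$$R(v)=\frac{(1-v)G''(v)}{G'(v)}=1+\frac{\sum_j\lambda_j\,ja_jv^{j-1}}{\sum_jja_jv^{j-1}}$$

is invariant under $v\mapsto1-\theta(1-v)$. Since $R(v)\to1+\lambda_\infty$ as $v\to1$, it is constant. Then $\lambda$ is constant, a contradiction.

Finally let $m\le\delta n$. A terminal prefix contains at least $\varepsilon m/2$ pairs of equal symbols. By Lemma 1(iii), the expected number of such pairs in $x^m$ is at most $Cm^2/n$. Markov's inequality on each range $2^{l-1}<m\le2^l$ gives a total probability of at most $C\delta$. Letting $\delta\to0$ proves (15).

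A typical string in $\mathcal C$ with $n/q\ge1+\varepsilon$ has $D>0$. Combining (14), (15) and the $L^2$ bound on $D/\sqrt q$, and letting $\eta\to0$, gives

$$\sqrt q\,E_{n,q}[\,g\,\mathbf 1_{\mathcal C}\,]\to\frac{z\sigma}{s\sqrt{2\pi}}.$$

By (12), the lengths $n\le(1+\varepsilon)q$ contribute at least $-1-C\varepsilon\sqrt q$ to $\sum_nE_{n,q}[g\mathbf 1_{\mathcal C}]$, with $C$ depending only on $M$. By (11), the indicator term in (10) costs $O(k)$ in total. Lemma 4 and bounded convergence now give

$$\liminf_{k\to\infty}\frac{V_k(\lambda)}{k^{3/2}}\ge\frac2{3\sqrt{2\pi}}\int_{1+\varepsilon}^{1/\varepsilon}z\sigma\,\frac{ds}s-C\varepsilon.$$

Let $\varepsilon\to0$. ∎

# 5 Application

We first return to Ristad's comparisons. Let $p_\lambda$ be Lidstone's law on all of $A$, for a constant $\lambda>0$. If $x$ has attested set $B$, then

$$\frac{P^\lambda(x)}{p_\lambda(x)}\ge\frac1{p_\lambda(B^n)}=\prod_{m=0}^{n-1}\frac{m+k\lambda}{m+q\lambda}.$$

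For fixed $k$, Theorem 1 therefore gives $p^*(x)/p_\lambda(x)=\Omega(n^{\lambda(k-q)})$. One law has a polynomial advantage over *every* Lidstone law on *every* sufficiently long string that omits a symbol.

Ristad's constants can be retained too. Average (6) with the normalized semimeasure from Theorem 2(a) for $\lambda\equiv1$. The resulting law still satisfies Theorem 1(a), and it has $p(x)\ge p_C(x|n)/4$ whenever $n\ge k$. Both of Ristad's conclusions thus hold for a sequential law, at a cost of two bits.

In data compression, the usual measure is the regret $\ln(\mathrm{ML}(x)/p(x))$, where $\mathrm{ML}(x)=\prod_i(n_i/n)^{n_i}$. Let $W(n,q)$ be the sum of $\mathrm{ML}(x)$ over strings in $A^n$ with $q$ symbols. The least worst-case regret of a coder told $n$ and $q$ is $\ln W(n,q)$, and the optimal code $\mathrm{ML}/W$ is the target for (3). With $\kappa\in(0,\infty)$ the constant for (3), Theorem 2 gives

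$$\inf_p\sup_x\Big\{\ln\frac{\mathrm{ML}(x)}{p(x)}-\ln W(n,q)\Big\}=\frac32\ln k+\ln\kappa+o(1).$$

This determines the optimal excess regret of sequential multialphabet coding, over all lengths and subalphabets, to within $o(1)$. For the linear laws of Section 2.1 the same excess is $\Omega(k)$, by the following result.

**Proposition 3.** *Let $\lambda\in\Lambda_M$ be nonconstant. There is $c=c(\lambda)>0$ such that, for all large $q\le k$, every linear law has $p(x)\le e^{-cq}f^\lambda(x)$ for some string of length $2q$ with $q$ symbols.*

*Proof.* Choose $j$ with $\zeta=\lambda_j-2\lambda_{j+1}+\lambda_{j+2}\ne0$, and let $s=2$ and $n=2q$. Put $(c_j,c_{j+1},c_{j+2})=(1,-2,1)$.

If $x_{m+1}$ has frequency $l\in\{j,j+1,j+2\}$ in $x^m$, let $Y_m=c_l\,q/\varphi_l(x^m)$. Otherwise let $Y_m=0$. Also set $Y_m=0$ whenever $\varphi_l(x^m)<q\nu(l)/2$ for one of these three values of $l$.

Under a linear law, the $Y_m$ are bounded martingale differences, because an affine function has zero second difference. Under $f^\lambda$, read a typical string backward over its last $\gamma n$ symbols. By (13), each $Y_m$ then has conditional mean $z\zeta/2+O(\gamma)+o(1)$.

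Fix a small $\gamma$, and consider the event that the average of these $Y_m$ exceeds $z|\zeta|/4$ in absolute value. By Azuma's inequality, its probability tends to one under $f^\lambda$ and is exponentially small in $q$ under $p$. Some string in the event satisfies the claim. ∎

Our laws need no knowledge of the length, so they can be run separately in each state of a finite memory model. The factors in Theorems 1 and 2 then multiply over the states and remain independent of $n$.

# 6 Conclusion

Ristad showed that ignorance of the subalphabet costs a constant factor in total probability. We have shown that one sequential law pays a constant factor on each individual string, against every rival whose flattening lies between fixed positive limits. Beyond naming the subalphabet, the optimal cost is $\Theta(q^{1/3})$ nats against all these rivals at once. It is $\ln(2k-1)$ against Ristad's rival and $\frac32\ln k+\ln\kappa+o(1)$ against the minimax code. We have not determined the constant multiplying $q^{1/3}$. Our laws are explicit, but we make no claim that they are fast to compute.

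# A Independent Frequencies

*Proof of Lemma 1.* (i) We have $a_jz^{j-1}=j^{-1}e^{H(\ln j)}z^{j-1}$. By the slope bounds, $e^{H(\ln j)-H(\ln\tau)}$ lies between $(j/\tau)^{1/M}$ and $(j/\tau)^M$. Also $z^{j-1}\le e^{1-j/\tau}$. Summing gives $G(z)/z\le Ce^{H(\ln\tau)}$. The reverse bound comes from the term $j=1$ if $t\le1$, and from the terms $\tau\le j\le3\tau$ if $t\ge1$. The bound on $\nu(j)$ follows.

If $t\le1$, then $\nu(1)\asymp1$, $\nu(2)\asymp z$ and $\nu(j)\le j^Mz^{j-1}$. If $t\ge1$, then $z\asymp1$ and $\nu(j)\asymp1/\tau$ on $[\tau,3\tau]$. In both cases

$$\operatorname{Var}N\asymp z\tau^2,\qquad E(N-1)^l\asymp z\tau^l\quad(l=1,2,3,4).$$

This proves (i). It also shows that the Berry–Esseen error for $S_r$ is at most $C/\sqrt{rz}$.

For the other parts, note that $\Pr(S_r=m)=Z(m,r)z^m/(m!\,G(z)^r)$ and $\pi(m+1,r)\le r/(m+1)$. So (7) gives, for $m\ge r$,

$$z\,\frac{m+r/M}{m+1}\le\frac{\Pr(S_r=m+1)}{\Pr(S_r=m)}\le z\,\frac{m+rM}{m+1-r}.\tag{16}$$

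(ii) Since $1\le n-q\asymp qz\tau$, and either $\tau\le2$ or $z\ge1/e$, we have $qz\ge c$. We claim that for some constant $K$,

$$\Pr(n\le S_q\le n+K\tau)\ge c/\sqrt{qz}.$$

Choose $K$ large. Once $qz$ exceeds a constant, the normal probability of this interval is at least twice the total Berry–Esseen error bound, and the claim follows.

Otherwise $qz\asymp1$. Then $X=(S_q-n)/\tau$ has mean zero, variance $\asymp1$ and bounded fourth moment. Hölder's inequality gives $\Pr(X\ge0)\ge(EX^2)^2/(4EX^4)\ge c$. Chebyshev's inequality gives the claim after enlarging $K$.

For $r=q$ and $m\ge n$, the right side of (16) is at most $1+zq(M+1)/(n-q)\le1+C/\tau$. Every point of the interval thus has probability at most $C\Pr(S_q=n)$. This proves (ii).

(iii) For $r\ge M$, the left side of (16) is at least $z$. So each of the at least $\tau/2$ integers in $[m,m+t]$ has probability at least $\Pr(S_r=m)/e$. By the Berry–Esseen theorem, this interval has probability at most $C/\sqrt{rz}$. Hence $\Pr(S_r=m)\le C/(\tau\sqrt{rz})$ for every $m$. The density in question has the form $\Pr(S_r=m)/\Pr(S_q=n)$ with $r=\lfloor q/2\rfloor$, and (ii) completes the proof. ∎

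*Proof of Lemma 2.* Since $\sum_in_i=qs$, we have $X_u=\sum_i\hat u(n_i)$. Split this sum into two halves and apply Lemma 1(iii) to each. This gives the second moment bound.

For the limit we use Bartlett's classical formula (see [7]). Put $\chi(a,y)=E\exp\big(\mathrm ia\hat u(N)+\mathrm iy(N-n/q)\big)$. Fourier inversion gives

$$E_{n,q}\,e^{\mathrm i\theta X_u/\sqrt q}=\frac{\int_{-\pi}^\pi\chi(\theta/\sqrt q,y)^q\,dy}{\int_{-\pi}^\pi\chi(0,y)^q\,dy}.$$

Substitute $y=w/\sqrt q$. The variables $\hat u(N)$ and $N$ are uncorrelated and have bounded third moments along the sequence. So the numerator's integrand tends to

$$\exp\Big(-\tfrac12\theta^2E\hat u(N)^2-\tfrac12w^2\operatorname{Var}N\Big).$$

For $|y|$ below a small constant, Taylor's formula bounds the integrand by a fixed Gaussian function of $w$. For the remaining $y$ it is exponentially small in $q$, because $\nu(1)$ and $\nu(2)$ are bounded below. Dominated convergence in both integrals gives the limit $\exp(-\theta^2E\hat u(N)^2/2)$. ∎

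# References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and A. T. Suresh. Tight bounds for universal compression of large alphabets. *ISIT*, 2013.

[2] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *J. Approx. Theory* 128, 2004.

[3] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43, 2001.

[4] M. Feder, Y. Fogel, I. Shoshani and R. Urbanke. A layered simplex architecture for large alphabets. arXiv:2608.19908, 2026.

[5] N. Friedman and Y. Singer. Efficient Bayesian parameter estimation in large discrete domains. *NIPS*, 1998.

[6] A. Gnedin. A species sampling model with finitely many types. arXiv:0910.1988, 2009.

[7] L. Holst. Some conditional limit theorems in exponential families. *Ann. Probab.* 9, 1981.

[8] M. Hutter. Sparse adaptive Dirichlet-multinomial-like processes. arXiv:1305.3671, 2013.

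[9] M. Opper and D. Haussler. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*, Springer, 1999.

[10] A. Orlitsky, N. P. Santhanam and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inform. Theory* 50, 2004.

[11] E. S. Ristad. A natural law of succession. arXiv preprint, August 1995.

[12] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission* 23, 1987.

[13] Yu. M. Shtarkov, Tj. J. Tjalkens and F. M. J. Willems. Multi-alphabet universal coding of memoryless sources. *Problems Inform. Transmission* 31, 1995.

[14] Tj. J. Tjalkens, Yu. M. Shtarkov and F. M. J. Willems. Sequential weighting algorithms for multialphabet sources. *6th Joint Swedish–Russian Workshop on Information Theory*, 1993.

[15] J. Veness and M. Hutter. Sparse sequential Dirichlet coding. arXiv:1206.3618, 2012.

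[16] K. Watanabe and T. Roos. Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies. *JMLR* 16, 2015.

[17] X. Yang and A. R. Barron. Large alphabet compression and predictive distributions through Poissonization and tilting. arXiv:1401.3760, 2014.
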